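# The Cyclic $r$-sets-Douglas-Rachford Algorithm for Systems of Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic $r$-sets-Douglas-Rachford (DR) algorithm is known to solve convex feasibility problems whose solution set has an interior point. This excludes every system of linear equations. We prove that the algorithm solves all consistent systems of $m$ linear equations if and only if $r$ is odd and $m$ is coprime to $r(r-1)$. In that case a sharp error bound gives an explicit linear rate. We also settle the question for pairwise distinct hyperplanes and, for even $r$ under the same coprimality condition, we list the finitely many systems on which the algorithm fails.

## 1 Introduction

Let $a_0,\ldots,a_{m-1}$ be unit vectors in a real Hilbert space $\mathcal H$ and let $b_0,\ldots,b_{m-1}\in\mathbb R$. Our subject is the oldest convex feasibility problem,

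$$\text{find } x^*\in C:=\bigcap_{i=0}^{m-1}C_i,\qquad C_i:=\{x\in\mathcal H\mid\langle a_i,x\rangle=b_i\},\tag{1.1}$$

and its solution by methods of Douglas-Rachford (DR) type. The survey [12] covers the large literature on these methods.

The $r$-sets-DR operator of Censor and Mansour [7] reflects a point in $r$ sets in succession and averages the outcome with the original point. For $r=3$ it can have fixed points that yield no solution, even for three lines in the plane [2, Example 2.1]; see also [1]. Aragón Artacho, Censor and Gibali [3] apply such operators cyclically, each block of $r$ sets beginning with the set that ended the previous block. The case $r=2$ is the method of Borwein and Tam [6]. For general $r$, convergence to a solution is known when $\operatorname{int}C\neq\emptyset$, see [3] and the extension by Barshad, Gibali and Reich [4].

That hypothesis never holds for (1.1). In the linear experiments of [3] the equations are widened to slabs, for which it does hold. Two related methods have been analyzed on equations. Han, Su and Xie [9] draw the $r$ hyperplanes at random and prove linear convergence in expectation. Shao [13] averages along a cyclic sequence of reflections, under a "reflection consistency" condition on the matrix.

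We ask whether the deterministic algorithm of [3] solves (1.1) as it stands. This is immediate if the normals in each block are linearly independent, so the question is what happens when nothing is assumed about them. The answer is arithmetic: all consistent systems are solved exactly when

$$r\text{ is odd}\quad\text{and}\quad\gcd(m,r(r-1))=1.\tag{1.2}$$

The reason is an error bound. If $T_i$ is the $r$-sets-DR operator of $C_i,\ldots,C_{i+r-1}$, then under (1.2)

$$\max_i\operatorname{dist}(x,C_i)\le\sum_{i=0}^{m-1}\|x-T_i(x)\|\quad\text{for all }x\in\mathcal H,\tag{1.3}$$

whatever the hyperplanes are, and the constant $1$ is optimal. If repeated hyperplanes are forbidden, the only further pairs that always succeed are those with $r=2$, and those with $r=3$ and $m$ odd or $m=4$. If $r$ is even and $\gcd(m,r(r-1))=1$, the algorithm fails on finitely many systems, up to isometry, and we determine them all.

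We prove (1.3) by the classical lifting of reflections to a Clifford algebra [10, Chapter I]. In the even case, failure forces the reflections to satisfy the relations of a torus knot group; the resulting abstract groups were studied by Gobet [8]. We then describe a pair of matrices that differ by a reflection through their interlacing spectra. This idea is due to Levelt and to Beukers and Heckman, see [5], and we prove the case that we need.

Section 2 collects the tools from linear algebra. Section 3 states the algorithm and analyzes its convergence. Section 4 constructs systems on which it fails and completes the classification.

## 2 Preliminaries

Throughout, $m\ge2$ and $r\ge2$, and the indices of $a_i$, $b_i$ and $C_i$ are read modulo $m$. We put $E:=\operatorname{span}\{a_0,\ldots,a_{m-1}\}$ and call $\dim E$ the *rank* of the system. The reflection in $C_i$ and its linear part are

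$$R_i(x):=2P_{C_i}(x)-x=x-2(\langle a_i,x\rangle-b_i)a_i,\qquad L_ix:=x-2\langle a_i,x\rangle a_i.$$

A translation makes a consistent system *homogeneous*, meaning that all $b_i=0$. Then $C=E^\perp$, and each $R_i=L_i$ leaves $E$ invariant and fixes $E^\perp$ pointwise. We identify $\mathbb R^2$ with $\mathbb C$ and write $\omega(\theta)$ for the unit complex number with argument $\theta$.

**Definition 2.1.** Two consistent systems, with normals $a_i$ and $a_i'$, are *equivalent* if a linear isometry of $E$ onto $E'$ sends each $a_i$ to $\pm a_i'$.

The next lemma gathers some standard facts.

**Lemma 2.2.** (i) *If $C_i\ne C_j$ and $R_i(y)=R_j(y)$, then $y\in C_i\cap C_j$.*

(ii) *If $M$ is a linear isometry and $T=\frac12(\operatorname{Id}+M)$, then $\|Tx\|^2+\|x-Tx\|^2=\|x\|^2$.*

(iii) *There is a linear map $\Gamma$ from $E$ to the real symmetric matrices of some order $N$ such that*

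$$\Gamma(u)\Gamma(v)+\Gamma(v)\Gamma(u)=2\langle u,v\rangle I.$$

*In particular, $\Gamma(a_i)$ is orthogonal and, for $u,v\in E$ and unit vectors $\psi\in\mathbb R^N$,*

$$\Gamma(a_i)\Gamma(v)=-\Gamma(L_iv)\Gamma(a_i),\qquad\langle\Gamma(u)\psi,\Gamma(v)\psi\rangle=\langle u,v\rangle.\tag{2.1}$$

**Proof.** (i) If $R_i(y)\neq y$, both hyperplanes are the perpendicular bisector of $y$ and $R_i(y)$. Part (ii) is the parallelogram law.

(iii) Let $n=\dim E$, $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $Z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. Send the $j$-th vector of an orthonormal basis of $E$ to $Z^{\otimes(j-1)}\otimes X\otimes I_2^{\otimes(n-j)}$. These symmetric matrices anticommute and square to $I$, which gives the stated relation. Both identities in (2.1) follow from it. ∎

The following systems will account for most of the failures.

**Definition 2.3.** Let $\ell\ge0$ and

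$$0=\theta_0<\varphi_1<\theta_1<\cdots<\varphi_\ell<\theta_\ell\le\pi,\tag{2.2}$$

where every $\theta_j$ is a multiple of $2\pi/m$. Define $\mu_0,\ldots,\mu_\ell$ by

$$\frac{\prod_{j=1}^\ell(s-\cos\varphi_j)}{\prod_{j=0}^\ell(s-\cos\theta_j)}=\sum_{j=0}^\ell\frac{\mu_j}{s-\cos\theta_j}.\tag{2.3}$$

These numbers are positive by (2.2), and their sum is $1$. Let $E_j:=\mathbb R$ if $\theta_j\in\{0,\pi\}$ and $E_j:=\mathbb C$ otherwise. On the real Euclidean space $E_0\oplus\cdots\oplus E_\ell$, let $G$ multiply the $j$-th component by $\omega(\theta_j)$. The *harmonic system* with angles (2.2) is the homogeneous system with normals

$$a_i:=G^i(\sqrt{\mu_0},\ldots,\sqrt{\mu_\ell}).$$

Its *axis* is $e:=(1,0,\ldots,0)$.

Since $G$ has simple eigenvalues and all $\mu_j>0$, these normals span the whole space.

**Lemma 2.4.** (i) *Suppose that a homogeneous system admits an orthogonal map $G:E\to E$ that has a nonzero fixed vector and satisfies $Ga_i=a_{i+1}$ for all $i$. Then, in suitable orthonormal coordinates on $E$, the $a_i$ and $G$ are as in Definition 2.3.*

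(ii) *In a harmonic system,*

$$L_{i+r-1}\cdots L_i=G^{i+r}(L_0G)^{-r}G^{-i}.\tag{2.4}$$

*The eigenvalues of the orthogonal map $L_0G$ are $\omega(\pm\varphi_1),\ldots,\omega(\pm\varphi_\ell)$, together with $-1$ if $\theta_\ell<\pi$.*

**Proof.** (i) We have $G^m=\operatorname{Id}$. Hence $E$ is the orthogonal sum of the eigenspaces $E_j$ of $G+G^{-1}$, with eigenvalues $2\cos\theta_j$, where $0=\theta_0<\cdots<\theta_\ell\le\pi$ are multiples of $2\pi/m$. Let $u_j$ be the component of $a_0$ in $E_j$. The vectors $G^ia_0$ span $E$, so $E_j=\operatorname{span}\{u_j,Gu_j\}$. Thus $E_j$ is a line if $\theta_j\in\{0,\pi\}$, and otherwise a plane that $G$ rotates by $\theta_j$.

Put $\mu_j:=\|u_j\|^2>0$. The right-hand side of (2.3) then has a monic numerator of degree $\ell$ and a zero between any two consecutive poles. These zeros define the $\varphi_j$.

(ii) Formula (2.4) follows from $L_j=G^jL_0G^{-j}$. For real $z>1$ put $s:=(z+z^{-1})/2$ and

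$$D_\theta(z):=z^2-2z\cos\theta+1=2z(s-\cos\theta).$$

The determinant formula for a rank-one perturbation and (2.3) give

$$\frac{\det(z-L_0G)}{\det(z-G)}=1+2\langle a_0,G(z-G)^{-1}a_0\rangle=\sum_{j=0}^\ell\mu_j\frac{z^2-1}{D_{\theta_j}(z)}=(z^2-1)\frac{\prod_{j=1}^\ell D_{\varphi_j}(z)}{\prod_{j=0}^\ell D_{\theta_j}(z)}.$$

The last denominator equals $(z-1)\det(z-G)$ if $\theta_\ell<\pi$, and $(z^2-1)\det(z-G)$ if $\theta_\ell=\pi$. The claim follows. ∎

## 3 The $r$-sets-Douglas-Rachford algorithm on hyperplanes

We use the operators of [7, Definition 22] on blocks of consecutive hyperplanes.

**Definition 3.1.** For $i\in\mathbb Z$, the composite reflection, its linear part and the $r$-sets-DR operator of the block $C_i,\ldots,C_{i+r-1}$ are

$$V_i:=R_{i+r-1}\cdots R_i,\qquad M_i:=L_{i+r-1}\cdots L_i,\qquad T_i:=\tfrac12(\operatorname{Id}+V_i).$$

As in [3], we put $S_d:=T_{(r-1)(d-1)}$ for $d\geq1$, and $Q:=S_m\cdots S_1$. The method of [3], without its stopping test, reads as follows.

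**Algorithm 3.2 (cyclic $r$-sets-DR).**

**Step 0:** Take any $x^0\in\mathcal H$ and put $k=0$.

**Step 1:** Put $x^{k+1}=S_{k+1}(x^k)$, increase $k$ by one and repeat Step 1.

We say that the algorithm *solves* a system if $\{x^k\}$ converges to a point of $C$ for every $x^0$. This property is shared by equivalent systems. We call $(m,r)$ *admissible* if (1.2) holds.

**Example 3.3.** The pair $(m,3)$ is admissible when $m$ is coprime to $6$, and $(m,5)$ is admissible when $m$ is coprime to $10$. In particular, the pair $(5,3)$ that illustrates the method in [3] is admissible. In every admissible pair $m$ is odd.

The blocks used by the algorithm are those that start at a multiple of $g:=\gcd(m,r-1)$. The set of common fixed points of their operators is

$$F:=\bigcap_{i\in g\mathbb Z}\operatorname{Fix}(V_i)\supseteq C.$$

**Lemma 3.4.** *If $C\ne\emptyset$, then $x^k\to P_F(x^0)$. Hence the system is solved if and only if $F=C$.*

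**Proof.** We may assume that the system is homogeneous. Each $S_d$ fixes $F$ pointwise and leaves the finite-dimensional space $F^\perp\subseteq E$ invariant. By Lemma 2.2(ii), $\|Qx\|\le\|x\|$, with equality only if $x\in F$. So the restriction of $Q$ to $F^\perp$ has norm less than $1$. Since $S_{d+m}=S_d$ and each $S_d$ is nonexpansive, the claim follows. ∎

To study $F$ we compare neighboring blocks, by means of the identity

$$R_{i+r}V_i=V_{i+1}R_i.\tag{3.1}$$

**Lemma 3.5.** *Fix $x\in\mathcal H$ and choose the signs of the pairs $(a_i,b_i)$ so that $\rho_i:=\langle a_i,x\rangle-b_i\ge0$. Put $\varepsilon_i:=\|x-T_i(x)\|$. Then*

$$\|\rho_{i+r}a_{i+r}-\rho_iM_{i+1}a_i\|\le\varepsilon_i+\varepsilon_{i+1}\quad\text{for all }i.$$

**Proof.** Since $R_j(x)=x-2\rho_ja_j$, evaluating (3.1) at $x$ gives

$$x-2\rho_{i+r}a_{i+r}+L_{i+r}(V_i(x)-x)=V_{i+1}(x)-2\rho_iM_{i+1}a_i.$$

It remains to use $\|V_j(x)-x\|=2\varepsilon_j$. ∎

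Thus, if all the $T_i$ nearly fix a point that is far from the hyperplanes, then $M_{i+1}a_i$ is close to $a_{i+r}$ for every $i$. The next lemma shows that parity can forbid this.

**Lemma 3.6.** *Let $m$ and $r$ be odd, and let $\alpha_i\in[0,\pi]$ be the angle between $a_{i+r}$ and $M_{i+1}a_i$. Then $\sum_{i=0}^{m-1}\alpha_i\ge\pi$.*

**Proof.** Take $\Gamma$ from Lemma 2.2(iii) and define the orthogonal matrices $W_i:=\Gamma(a_{i+r-1})\cdots\Gamma(a_i)$. Applying the first identity of (2.1) $r$ times, we get

$$\Gamma(a_{i+r})W_i=W_{i+1}\Gamma(a_i)=(-1)^r\,\Gamma(M_{i+1}a_i)W_{i+1}.$$

Fix a unit vector $\xi\in\mathbb R^N$ and put $\psi_i:=(-1)^iW_i\xi$ for $0\le i\le m$. As $r$ is odd,

$$\Gamma(a_{i+r})\psi_i=\Gamma(M_{i+1}a_i)\psi_{i+1}.$$

The orthogonality of $\Gamma(a_{i+r})$ and the second identity of (2.1) now give

$$\langle\psi_i,\psi_{i+1}\rangle=\langle\Gamma(M_{i+1}a_i)\psi_{i+1},\Gamma(a_{i+r})\psi_{i+1}\rangle=\cos\alpha_i.$$

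So $\psi_i$ and $\psi_{i+1}$ are at spherical distance $\alpha_i$. Since $W_m=W_0$ and $m$ is odd, $\psi_m=-\psi_0$. The triangle inequality on the unit sphere completes the proof. ∎

We can now prove the error bound. It does not require consistency.

**Theorem 3.7.** *Let $m$ and $r$ be odd and coprime. For any hyperplanes $C_0,\ldots,C_{m-1}$ and any $x\in\mathcal H$,*

$$\max_i\operatorname{dist}(x,C_i)\le\sum_{i=0}^{m-1}\|x-T_i(x)\|.$$

*For each such pair $(m,r)$, equality holds for some consistent system in $\mathbb R^2$ and some $x\notin C$.*

**Proof.** Use the notation of Lemmas 3.5 and 3.6, so that $\rho_i=\operatorname{dist}(x,C_i)$. Put $\kappa:=\pi/\sum_{i=0}^{m-1}\alpha_i\in(0,1]$. Let $\rho_{i_0}$ be the largest of the $\rho_i$, and let $i_j:=i_0+jr$. By coprimality, $i_0,\ldots,i_{m-1}$ run through all residues modulo $m$. Define points of the plane by

$$z_j:=\rho_{i_j}\,\omega\Big(\kappa\sum_{h=0}^{j-1}\alpha_{i_h}\Big),\qquad j=0,\ldots,m.$$

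Then $z_0=\rho_{i_0}$ and $z_m=-\rho_{i_0}$. For $i=i_j$ we have $\cos(\kappa\alpha_i)\ge\cos\alpha_i$, and therefore

$$|z_{j+1}-z_j|^2=\rho_i^2+\rho_{i+r}^2-2\rho_i\rho_{i+r}\cos(\kappa\alpha_i)\le\|\rho_{i+r}a_{i+r}-\rho_iM_{i+1}a_i\|^2.$$

By Lemma 3.5,

$$2\rho_{i_0}=|z_m-z_0|\le\sum_{i=0}^{m-1}(\varepsilon_i+\varepsilon_{i+1})=2\sum_{i=0}^{m-1}\varepsilon_i.$$

For the equality case, consider the linear map $y\mapsto(y_i+\cdots+y_{i+r-1})_i$ on $(\mathbb Z/2\mathbb Z)^m$. A vector in its kernel satisfies $y_i=y_{i+r}$, so it is constant, and then it is zero because $r$ is odd. The map is therefore bijective. Choose $y$ so that exactly one prescribed block sum is odd; in particular $y\neq0$.

With the standard basis $e_1,e_2$ of $\mathbb R^2$, take the homogeneous system with $a_i=e_1$ if $y_i=1$ and $a_i=e_2$ otherwise. At $x=e_1$ we have $T_i(x)=0$ for the prescribed block and $T_i(x)=x$ for all others. Both sides of the inequality equal $1$. ∎

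Our rate is expressed through the conditioning constant

$$\gamma:=\min_{u\in E,\ \|u\|=1}\ \max_i|\langle a_i,u\rangle|\in(0,1].$$

It is at least $\sigma/\sqrt m$, where $\sigma$ is the smallest nonzero singular value of the matrix with rows $a_i$.

**Theorem 3.8.** *Let $(m,r)$ be admissible and put $q:=(1-\gamma^2/m^3)^{1/2}$. For every consistent system (1.1) and every $x^0\in\mathcal H$,*

$$\|x^k-P_C(x^0)\|\le q^{\lfloor k/m\rfloor}\|x^0-P_C(x^0)\|.$$

*If the system is inconsistent, then $\{x^{km}\}_{k=0}^\infty$ converges, with factor $q$, to the unique fixed point of $Q$ in $x^0+E$.*

**Proof.** Suppose first that the system is homogeneous and $x^0\in E$. Put $s_d:=\|x^d-x^{d-1}\|$. Since $\operatorname{Id}-S_d$ is nonexpansive,

$$\|x^0-S_dx^0\|\le s_d+\|x^0-x^{d-1}\|\le s_1+\cdots+s_m\qquad(1\le d\le m).$$

As $g=1$, the operators $S_1,\ldots,S_m$ are $T_0,\ldots,T_{m-1}$ in some order. Theorem 3.7, the Cauchy-Schwarz inequality and Lemma 2.2(ii) yield

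$$\gamma^2\|x^0\|^2\le m^2\Big(\sum_{d=1}^ms_d\Big)^2\le m^3\sum_{d=1}^ms_d^2=m^3\big(\|x^0\|^2-\|Qx^0\|^2\big).$$

Hence $Q$ has norm at most $q$ on $E$.

For arbitrary $b_i$ and $x^0$, the operator $Q$ is affine, has the same linear part, and maps $x^0+E$ into itself. It is thus a $q$-contraction of $x^0+E$. If $C\neq\emptyset$, its fixed point there is $P_C(x^0)$, and no $S_d$ increases the distance to this point. ∎

**Remark 3.9.** (i) Repeated equations are allowed. For a given odd $r$, any system can therefore be made admissible by repeating some equations, which changes neither $C$ nor $\gamma$. For $r=3$ at most three repetitions are needed.

(ii) For admissible pairs, $m$ consecutive null steps certify a solution. The equality case of Theorem 3.7 shows that $m-1$ do not. So the stopping test of [3], which waits for $\lceil m/r\rceil$ null steps, must be lengthened for linear systems.

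Since Theorem 3.8 assumes nothing about the normals, it passes to overdetermined nonlinear equations.

**Corollary 3.10.** *Let $(m,r)$ be admissible, and let $C_0,\ldots,C_{m-1}\subset\mathbb R^n$ be closed $\mathcal C^2$ hypersurfaces whose normals at a common point $c$ span $\mathbb R^n$. Then Algorithm 3.2, with $R_i=2P_{C_i}-\operatorname{Id}$, converges linearly to $c$ from every sufficiently close starting point.*

**Proof.** Near $c$, each $P_{C_i}$ is single-valued and of class $\mathcal C^1$, and its derivative at $c$ is the projection onto the tangent space [11, Lemma 2.1]. Hence $Q'(c)$ is the operator $Q$ of the tangent hyperplanes, which has norm less than $1$ by Theorem 3.8. So $Q$ is a contraction near $c$. Each $S_d$ fixes $c$ and is Lipschitz continuous near it, which takes care of the intermediate iterates. ∎

For even $r$ the parity obstruction disappears, but Lemma 3.5 still leaves very few possibilities.

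**Theorem 3.11.** *Let $r$ be even and $\gcd(m,r(r-1))=1$. Algorithm 3.2 fails to solve a consistent system if and only if the system is equivalent to a harmonic system in which every $\varphi_j$ is a multiple of $2\pi/r$.*

*Consequently, up to equivalence there are finitely many such systems, and all have odd rank less than $r$. On each of them the algorithm fails from every starting point outside a hyperplane.*

**Proof.** Note that $g=1$ and $m$ is odd. We may assume that the system is homogeneous and $\mathcal H=E$, so that $C=\{0\}$.

Suppose that $0\ne x\in F$, and choose signs as in Lemma 3.5. Then $\rho_{i+r}a_{i+r}=\rho_iV_{i+1}a_i$ for all $i$. Taking norms and using $\gcd(m,r)=1$, we see that all the $\rho_i$ are equal. They are positive because $x\notin C$. Hence $V_{i+1}a_i=a_{i+r}$, which implies

$$V_{i+1}R_i=R_{i+r}V_{i+1}.$$

Comparison with (3.1) gives $V_i=V_{i+1}$. All blocks thus have the same product $V$, and $Va_i=a_{i+r}$.

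Choose $h$ with $hr\equiv1\pmod m$ and put $G:=V^h$. Then $Ga_i=a_{i+1}$, $Gx=x$ and $G^r=V$. By Lemma 2.4(i) the system is harmonic, and (2.4) gives $(L_0G)^r=\operatorname{Id}$. By Lemma 2.4(ii), every $\varphi_j$ is a multiple of $2\pi/r$.

Conversely, in such a harmonic system all eigenvalues of $L_0G$ are $r$-th roots of unity, because $r$ is even. So $V_i=G^r$ for all $i$, and

$$F=\operatorname{Fix}(G^r)=\operatorname{Fix}(G)=\mathbb Re.$$

By Lemma 3.4 the limit is a solution only if $\langle x^0,e\rangle=0$.

Finally, there are finitely many choices of angles. Since $m$ is odd, $\theta_\ell<\pi$, so the rank is $2\ell+1$. The interval $(0,\pi)$ contains $r/2-1$ multiples of $2\pi/r$, so $2\ell+1\le r-1$. ∎

## 4 Demonstrations of failure

We begin with an example showing that failure is not caused by ill-conditioning.

**Example 4.1 (five planes).** Let $(m,r)=(5,4)$. Apart from five coincident hyperplanes, Theorem 3.11 leaves exactly one system that is not solved. It has $\varphi_1=\pi/2$, $\theta_1=4\pi/5$ and

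$$a_i=\Big(\sqrt\mu,\ \sqrt{1-\mu}\,\cos\tfrac{4\pi i}5,\ \sqrt{1-\mu}\,\sin\tfrac{4\pi i}5\Big),\qquad\mu=1-\tfrac1{\sqrt5}.$$

Any three of these normals are independent, and the condition number of the matrix is $\sqrt{2\mu/(1-\mu)}<1.6$. The only solution is $0$, yet the algorithm never leaves $(1,0,0)$.

A small perturbation that changes the Gram matrix gives a system that is solved. However, the spectral radius of its operator $Q$ tends to $1$ as the perturbation shrinks. So no rate in terms of $\gamma$ is possible for this pair, even among the systems that are solved.

For DR methods one often accepts a projection of the limit as the output. Our counterexamples with distinct hyperplanes exclude this remedy too.

**Definition 4.2.** A *trap* for $(m,r)$ consists of $m$ pairwise distinct hyperplanes in some $\mathbb R^n$ with $C=\{0\}$, and a point $x\in F$ that is not a multiple of any $a_i$. The trap is *full* if $V_i(x)=x$ for all $i$.

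Started at such an $x$, the algorithm is stationary, and neither $x$ nor any $P_{C_i}(x)$ is a solution. We use two constructions.

**Example 4.3 (harmonic traps).** Take a harmonic system in which $\ell\ge1$, the map $G$ has order exactly $m$, and every $\varphi_j$ is a multiple of $2\pi/r$. Suppose that $r$ is even or $\theta_\ell=\pi$. By Lemma 2.4(ii), $V_i=G^r$ for all $i$.

The normals have the same first coordinate $\sqrt{\mu_0}\in(0,1)$. So none is parallel to $e$, and $a_i=\pm a_j$ forces $a_i=a_j$, hence $G^{i-j}=\operatorname{Id}$. Thus $x=e$ gives a full trap.

**Example 4.4 (planar traps).** Let $t_0,\ldots,t_{m-1}$ be distinct real numbers, indexed modulo $m$, such that

$$\sum_{j=0}^{r-1}(-1)^jt_{i+j}=0\quad\text{for all }i\in g\mathbb Z.\tag{4.1}$$

Rescale them so that all $|t_i|<\pi/2$, and let $C_i:=\mathbb R\,\omega(t_i)\subset\mathbb C$. Then $R_i(z)=\omega(2t_i)\bar z$, so (4.1) gives $V_i(1)=1$ for $i\in g\mathbb Z$. Thus $x=1$ gives a trap. It is full if (4.1) holds for all $i$.

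**Lemma 4.5.** *A trap exists in each of the following cases:*

(a) *$m=2$ and $r\ge3$;*

(b) *$r\ge4$ is even, and here the trap can be taken full unless $(m,r)=(6,4)$;*

(c) *$r$ is odd, $g>1$ and $m\nmid r+1$;*

(d) *$r$ is odd, $m\ge4$ is even, $m\mid r+1$ and $(m,r)\ne(4,3)$;*

(e) *$r\ge5$ is odd and $\gcd(m,r)>1$.*

**Proof.** (a) Example 4.3, with $\varphi_1=2\pi/r$ and $\theta_1=\pi$, gives a full trap.

(b) By (a) we may assume $m\ge3$. If $j$ is coprime to $m$ and $m/r<j<m/2$, then Example 4.3 applies with $\varphi_1=2\pi/r$ and $\theta_1=2\pi j/m$. We can take

- $j=(m-1)/2$ if $m$ is odd;
- $j=m/2-1$ if $m\equiv0\pmod4$ and $m\ge8$;
- $j=m/2-2$ if $m\equiv2\pmod4$ and $m\ge10$;
- $j=1$ if $m\in\{4,6\}$ and $r>m$.

The remaining pairs are $(4,4)$, $(6,6)$ and $(6,4)$. For them use Example 4.4 with

$$t=(0,1,3,2),\qquad t=(0,1,4,2,5,6),\qquad t=(0,1,3,2,6,4),$$

respectively. The first two of these traps are full.

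(c) We show that (4.1) has a solution with distinct coordinates. A real vector space is not a finite union of proper subspaces. So otherwise there are indices $\alpha\not\equiv\beta\pmod m$ such that $t_\alpha=t_\beta$ for every solution, and then $t_\alpha-t_\beta$ is a linear combination of the forms in (4.1).

Identify the form $t\mapsto t_i$ with $z^i\in\mathbb R[z]/(z^m-1)$. We obtain

$$z^\alpha-z^\beta=u(z)(1-z+\cdots+z^{r-1}),$$

where $u\ne0$ involves only exponents divisible by $g$. Multiplying by $1+z$ gives

$$z^\alpha+z^{\alpha+1}-z^\beta-z^{\beta+1}=u(z)+z^ru(z).$$

Setting $z=1$ shows that $u(1)=0$, so $u$ has a positive coefficient, say at $z^i$. The terms $u$ and $z^ru$ have no exponent in common, since $r\equiv1\pmod g$ and $g>1$. Hence the right-hand side has positive coefficients at the two distinct monomials $z^i$ and $z^{i+r}$.

It follows that $\{i,i+r\}=\{\alpha,\alpha+1\}$ modulo $m$, so $r\equiv\pm1\pmod m$. The minus sign is excluded by hypothesis. With the plus sign $g=m$, so $u$ is constant, which contradicts $u\neq0$ and $u(1)=0$.

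(d) Here either $m=4$ and $r\ge7$, or $m\ge6$ and $r\ge m-1$. Therefore $1/m+1/r<1/2$ and $m<2r$, so the angles

$$\varphi_1=\frac{2\pi}r,\qquad\theta_1=\pi-\frac{2\pi}m,\qquad\varphi_2=\pi-\frac\pi r,\qquad\theta_2=\pi$$

satisfy (2.2). The $\theta_j$ are multiples of $2\pi/m$ and the $\varphi_j$ are multiples of $2\pi/r$. If $G^h=\operatorname{Id}$, then $\theta_2$ forces $h$ to be even, and then $\theta_1$ forces $m\mid h$. Example 4.3 applies.

(e) Let $\delta:=\gcd(m,r)$, which is odd and at least $3$. Put $m':=m-m/\delta$ and $r':=r-r/\delta$. Then $m'\ge2$, and $r'$ is even and at least $4$. Also $(m',r')\ne(6,4)$, because $m'/r'=m/r$ and $r$ is odd. By (b) there is a full trap for $(m',r')$, with point $x\in\mathbb R^n$.

In $\mathbb R^n\times\mathbb R^{m/\delta}$, take the new coordinate vectors as the normals whose indices are divisible by $\delta$. Place the old normals, in order, at the other indices. Every block of length $r$ then contains $r/\delta$ new normals and $r'$ cyclically consecutive old ones. The new reflections fix $\mathbb R^n\times\{0\}$ pointwise, so $(x,0)$ gives a trap. ∎

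The classification follows.

**Theorem 4.6.** *Let $m\ge2$ and $r\ge2$.*

(i) *Algorithm 3.2 solves every consistent system of $m$ linear equations, in every real Hilbert space, if and only if $r$ is odd and $\gcd(m,r(r-1))=1$.*

(ii) *It solves every such system with pairwise distinct hyperplanes if and only if $(m,r)$ is admissible, or $r=2$, or $r=3$ and $m$ is odd, or $(m,r)=(4,3)$. Every other pair has a trap.*

**Proof.** (ii) Admissible pairs are covered by Theorem 3.8. For the other listed pairs, let the hyperplanes be distinct and let $x\in F$. By Lemma 3.4 it suffices to show that $x\in C$.

If $r=2$, which is the setting of [6], then $R_i(x)=R_{i+1}(x)$ for all $i$, and Lemma 2.2(i) applies.

Let $r=3$ and $m$ be odd, so that $g=1$. If $x$ lay on no hyperplane, Lemma 3.5 would give $M_{i+1}a_i=a_{i+3}$ for all $i$, contrary to Lemma 3.6. So $x\in C_i$ for some $i$. Then $V_i(x)=x$ reads $R_{i+1}(x)=R_{i+2}(x)$, whence $x\in C_{i+1}$ by Lemma 2.2(i). By induction, $x\in C$.

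Let $(m,r)=(4,3)$ and put $y:=R_0(x)$. The two blocks give $R_1(y)=R_2(x)=R_3(y)$. Hence $y\in C_1\cap C_3$ and $R_2(x)=y=R_0(x)$. This gives $x\in C_0\cap C_2$, so $x=y\in C$.

Now take a pair that is not listed. If $m=2$ or $r$ is even, use Lemma 4.5(a) or (b). Otherwise $m\ge3$ and $r$ is odd. If $g>1$, then either (c) applies, or $m\mid r+1$. In the latter case $g=2$, so $m$ is even and (d) applies. If $g=1$, then $m$ is odd, so $r\ge5$. Since the pair is not admissible, (e) applies.

(i) By Theorem 3.8 and part (ii), it remains to find an unsolved system when $r=2$, when $r=3$ and $3\mid m$, and when $(m,r)=(4,3)$. We use homogeneous systems in $\mathbb R^2$. In the first case let all $a_i=e_1$. In the second let $a_i=e_2$ if $3\mid i$, and $a_i=e_1$ otherwise. In the third let $a_0=a_2=e_1$ and $a_1=a_3=e_2$. Each block used by the algorithm contains $e_1$ exactly twice, so $e_1\in F\setminus C$. ∎

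Our last example shows that Theorem 3.8 does not extend to affine subspaces of codimension two, for any admissible pair.

**Example 4.7 (lines in space).** Let $m,r\ge3$ be odd, and take the harmonic system in $\mathbb R^3$ with $\varphi_1=\pi/r$ and $\theta_1=\pi-\pi/m$. By Lemma 2.4(ii), $(L_0G)^r=-\operatorname{Id}$, so $M_i=-G^r$. Replace each plane by its normal line $\mathbb Ra_i$, whose reflection is $-L_i$. Every block then has the product $G^r$, which fixes $e$, although the lines meet only at the origin.

We do not know whether the power $m^3$ in Theorem 3.8 can be lowered, and the theorem does not claim an advantage in speed over cyclic projections. The exact worst-case rate for admissible pairs remains to be found.
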